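# Sequential Learning under Probabilistic Constraints: Information in Place of the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many sampled constraints keep a sequence of convex chance constraints feasible, with high posterior credibility, while their distribution is being learned. The guarantee of Meisami, Lam, Dong and Pani (2018) needs a per-stage sample size at least linear in the number of constrained stages. Under their convexity and uniqueness assumptions, we replace this number by a bound on the total information gained about the unknown parameter. The method weights scenarios by their Bayesian surprise, which requires knowing the likelihood. In a Poisson advertising model with fully observed costs, the sample size becomes logarithmic in the horizon. For tolerance and confidence parameters at most 1/16, our sample sizes are worst-case optimal up to an absolute constant among procedures that choose a stage's scenarios before seeing the resulting constraints. Among adaptive procedures, they are optimal up to a logarithm of the dimension.

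## 1 INTRODUCTION

A learner working under a soft budget faces two layers of uncertainty. The cost of a decision is random, and its distribution is known only through a posterior. Meisami et al. (2018) proposed a guarantee that accounts for both. At every stage in a set $\mathcal S$, a decision $x_t\in\mathbb R^d$ should violate its safety condition with probability at most $\alpha$. This should hold at all these stages together with posterior credibility $1-\beta$ and Monte Carlo confidence $1-\lambda$.

Their algorithm, the Dynamic Posterior Constraint Sample Generator (Dynamic PCSG), imposes the safety condition at scenarios drawn from the posterior predictive distribution. For convex problems with unique solutions, their main theorem (Theorem 3, tuned as in their Proposition 1) uses on the order of

$$\frac{|\mathcal S|}{\alpha\beta\lambda}\Big(d+\log\frac{|\mathcal S|}{\beta\lambda}\Big) \tag{1}$$

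scenarios per stage. Learning has no effect on (1). The count is the same whether the posterior is diffuse or nearly a point mass.

Our main result makes the sample size depend on how much is learned. Suppose that the stagewise mutual informations between the parameter and the next observation sum to at most $J$ along every history. Under the same assumptions, and for $\lambda\le1/2$, we obtain the same guarantee with a constant times

$$\frac{d+\log(|\mathcal S|/\lambda)}{\alpha}+\frac{d\min\{|\mathcal S|,H\}+\min\{1,H\}\log(1/\lambda)}{\alpha\beta},\qquad H=\frac{J}{\log(e+J/\beta)}, \tag{2}$$

scenarios per stage. The only change to the algorithm is that each scenario, with probability one half, comes from the predictive distribution reweighted by how far that scenario would move the posterior. A second version needs neither $J$ nor the horizon in advance.

For $\alpha,\beta,\lambda\le1/16$ we prove three complementary results.

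- The order (2) is worst-case optimal, in all its parameters at once, among procedures that choose each stage's scenarios nonadaptively. Adaptivity can save at most a factor of order $1+\log d$.
- Dynamic PCSG itself needs only $O((d|\mathcal S|+\log(1/\lambda))/(\alpha\beta))$ scenarios. Without an information bound, this is optimal even among adaptive procedures.
- Dynamic PCSG does not attain (2). On some problems it needs order $d|\mathcal S|/(\alpha\beta)$ scenarios, while (2) is logarithmic in both $|\mathcal S|$ and $1/\beta$.

Like the original theorem, our results concern feasibility and not regret. They count the scenarios imposed, which determines the size of each optimization problem. The cost of drawing a reweighted scenario depends on the model, and Section 4 gives an explicit sampler for the advertising example.

## 2 RELATED WORK

The scenario approach for a fixed distribution is due to Calafiore and Campi (2006). Campi and Garatti (2008) proved the sharp violation bound that we use, and Calafiore (2026) gives recent extensions. Meisami et al. (2018) is the closest work to ours. Micheli and Lygeros (2022) obtain a related two-level guarantee for predictive control through Markov's inequality. Lefringhausen et al. (2026) certify posterior predictive violation probabilities cycle by cycle. Vignola et al. (2026) maintain safety throughout learning by drawing enough Gaussian process models that one is uniformly close to the truth.

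Changing the distribution of the scenarios is an established idea. Nemirovski and Shapiro (2006), Blanchet et al. (2020) and Choi et al. (2026) use concentration or tail structure to reduce the dependence on $1/\alpha$ for a given distribution. Tseng et al. (2016) transfer scenario guarantees from a nominal distribution to a ball around it. Lam and Li (2019) show, in a static frequentist setting, that a more dispersed generating distribution can help under parametric uncertainty. We know of no earlier characterization of the sequential Bayesian sample size in terms of information gain.

Several of our tools are borrowed. Bayesian surprise is the notion of Itti and Baldi (2009), and sampling in proportion to it resembles sensitivity sampling (Langberg and Schulman, 2010). Lemma 1 is a localized Fano-type inequality, derived from the variational formula of Donsker and Varadhan (1975). Bassily et al. (2018) use an unlocalized inequality of this kind. Controlling a sum over stages by information gain is familiar from regret analysis (Srinivas et al., 2010; Russo and Van Roy, 2016). Our lower bounds build on the rare-point construction of Ehrenfeucht et al. (1989).

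## 3 CHANCE-CONSTRAINED LEARNING WITH BOUNDED INFORMATION

At stage $t$, the observation $\xi_t$ has distribution $G_t(\cdot\mid\mu)$. The posterior of $\mu$ available when $x_t$ is chosen is $F_t$. The safety condition is $x_t\in X_t(\xi_t)$, where the map $X_t$ and the stage objective may depend on past observations and decisions. All spaces are standard Borel, all maps are measurable, and $\alpha,\beta,\lambda\in(0,1)$. We write $\ell=\log(1/\lambda)$.

Define the violation set and the posterior risk by

$$V_t=\{\xi:x_t\notin X_t(\xi)\},\qquad R_t=F_t\big(\mu:G_t(V_t\mid\mu)>\alpha\big).$$

The guarantee we seek is

$$\mathbb P\Big(\sum_{t\in\mathcal S}R_t\le\beta\Big)\ge1-\lambda. \tag{3}$$

In our upper bounds, $\mathbb P$ may be taken over the Monte Carlo draws for any fixed data sequence, or over the draws and the data together. By the union bound, (3) implies the conclusion of Theorem 3 of Meisami et al. (2018):

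$$\mathbb P\Big(P_{\mu_{1:T}}\big(G_t(V_t\mid\mu_t)\le\alpha\ \ \forall t\in\mathcal S\big)\ge1-\beta\Big)\ge1-\lambda. \tag{4}$$

This holds for any joint law of the variables $\mu_t\sim F_t$. Conversely, if these variables are independent and $\beta\le1/2$, then (4) implies (3) with $2\beta$ in place of $\beta$, since $\prod_t(1-R_t)\le\exp(-\sum_tR_t)$.

### 3.1 SCENARIO GENERATION FOR A FIXED DISTRIBUTION

A *sampled program* maximizes the stage objective subject to $x\in X_t(\xi^n)$ for $n=1,\dots,N$. We keep the standard assumptions.

**Condition 1.** *At every stage in $\mathcal S$, the sets $X_t(\xi)\subseteq\mathbb R^d$ are closed and convex, and the objective is concave. Every sampled program has a feasible region with nonempty interior and a unique optimal solution.*

**Theorem 1** (Campi and Garatti, 2008, Theorem 2.4, in the form of Meisami et al., 2018, Theorem 1). *Assume Condition 1 and fix the past. Let $x_t$ solve the sampled program with $N\ge d$ independent scenarios from a distribution $Q$. Then, for every $\epsilon\in[0,1]$,*

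$$\mathbb P(Q(V_t)>\epsilon)\le\sum_{i=0}^{d-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}.$$

### 3.2 POSTERIOR RISK AND BAYESIAN SURPRISE

Let $P_t=\int G_t(\cdot\mid\mu)F_t(d\mu)$ be the predictive distribution. Let $F_t^\xi$ be the posterior that would result from observing $\xi$. The *surprise* of $\xi$ and its mean are

$$s_t(\xi)=\mathrm{KL}(F_t^\xi\,\|\,F_t),\qquad I_t=\int s_t\,dP_t .$$

Thus $I_t$ is the mutual information between $\mu\sim F_t$ and $\xi_t$. If all observations are revealed in full, the chain rule shows that $\sum_{t\le T}I_t$ has mean $I(\mu;\xi_{1:T})$ under the Bayesian model.

**Lemma 1.** *Let $0<u<1/e$, and let $V$ be a set with $P_t(V)\le\alpha u$. Then*

$$F_t\big(\mu:G_t(V\mid\mu)>\alpha\big)\le\min\left\{u,\ \frac{\int_V\min\{s_t,\log(1/u)\}\,dP_t}{\alpha(\log(1/u)-1)}\right\}.$$

The first bound is Markov's inequality. The second says that a set which is unlikely under $P_t$ can be dangerous only if it contains surprising observations. Its integral runs over $V$ alone, so Theorem 1 can control it once scenarios are drawn in proportion to surprise.

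### 3.3 SEQUENTIAL POLICIES

Dynamic PCSG solves the sampled program with $N_t$ independent scenarios from $P_t$. Meisami et al. (2018) prove (4) when

$$\Pr\big(\mathrm{Bin}(N_t,\alpha\beta_t)<d\big)\le\delta_t,\qquad\sum_{t\in\mathcal S}(\beta_t+\delta_t-\beta_t\delta_t)\le\beta\lambda .$$

Some stage must then have $\beta_t,\delta_t\le\beta\lambda/|\mathcal S|$. For $\lambda\le1/2$, Markov's inequality forces $N_t\ge d|\mathcal S|/(2\alpha\beta\lambda)$ at that stage, however the parameters are tuned.

We first sharpen the analysis of this algorithm. All proofs are in the Appendix.

**Theorem 2.** *Assume Condition 1 and let $\mathcal S$ be finite. Dynamic PCSG satisfies (3) with any constant sample size*

$$N\ge\frac{\big(\sqrt{d|\mathcal S|}+\sqrt\ell\big)^2}{\alpha\beta}.$$

To remove the factor $|\mathcal S|$, we change the generating distribution.

**Algorithm 1: Surprise-Weighted PCSG.** At each $t\in\mathcal S$:

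1. Choose a function $w_t\ge s_t$ and put $\iota_t=\int w_t\,dP_t\in[0,\infty]$. The default is $w_t=s_t$, for which $\iota_t=I_t$.
2. If $0<\iota_t<\infty$, set
$$Q_t(d\xi)=\frac12\Big(1+\frac{w_t(\xi)}{\iota_t}\Big)P_t(d\xi).$$
Otherwise set $Q_t=P_t$.
3. Draw $N_t$ independent scenarios from $Q_t$, and let $x_t$ solve the sampled program.

The sample sizes are governed by the function

$$\phi(u,\iota)=u\min\Big\{1,\frac{\iota}{\log(e/u)}\Big\},\qquad0<u\le1 .$$

Our main result is the following.

**Theorem 3.** *Assume Condition 1 and $\lambda\le1/2$. Let $\mathcal S$ be finite or infinite. Suppose that $w_t$, $n_t$ and $N_t\ge64n_t/\alpha$ are determined before the stage-$t$ draws, and that almost surely*

$$\sum_{t\in\mathcal S}e^{d-n_t}\le\lambda, \tag{5}$$

$$\phi(\ell/n_t,\iota_t)\le\beta\quad\text{for all }t\in\mathcal S, \tag{6}$$

$$\sum_{t\in\mathcal S}\phi(d/n_t,\iota_t)\le\beta. \tag{7}$$

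*Then Algorithm 1 satisfies (3), and hence (4).*

Condition (5) implies $n_t\ge d+\ell$, so the arguments of $\phi$ lie in $(0,1]$. This condition is the price of sampling when the distribution is known. Condition (6) controls an unlucky draw at a single stage. Condition (7) controls the accumulated risk, and charges each stage according to the information it can reveal.

The proof needs only $w_t\ge\min\{s_t,\log(8n_t/d)\}$. The weights can therefore be taken bounded, in which case $Q_t$ can be simulated from $P_t$ by acceptance and rejection.

### 3.4 TWO EXPLICIT SAMPLE SIZES

The first choice is constant over time and gives (2). We set $H=\infty$ when $J=\infty$.

**Proposition 1.** *Suppose that $\mathcal S$ is finite and $\sum_{t\in\mathcal S}\iota_t\le J$ almost surely. With $H=J/\log(e+J/\beta)$, conditions (5)–(7) hold for $n_t=n^*$, where*

$$n^*=d+\log\frac{|\mathcal S|}{\lambda}+\frac{2d\min\{|\mathcal S|,H\}+2\ell\min\{1,H\}}{\beta}.$$

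The second choice uses only the information accumulated so far.

**Proposition 2.** *Let $\zeta(t)=|\{s\in\mathcal S:s\le t\}|$ and $J_t=e+\sum_{s\in\mathcal S,\,s\le t}\min\{1,\iota_s\}$. Conditions (5)–(7) hold, for finite or infinite $\mathcal S$, with*

$$n_t=d+\log\frac{\zeta(t)(\zeta(t)+1)}{\lambda}+\frac{dJ_t\log^2J_t+\ell}{\beta}.$$

The corresponding schedule of Meisami et al. (2018, Proposition 2) grows at least as $\zeta(t)^\rho$ for some $\rho>1$.

### 3.5 LOWER BOUNDS

A *procedure with budgets* $(N_t)$ knows the prior, the distributions $G_t$, the objectives and the past. It learns about $X_t$ by choosing at most $N_t$ scenarios $\xi$ at stage $t$ and receiving the sets $X_t(\xi)$. It may randomize, use unlimited computation, and return any $x_t$. We call it *nonadaptive* if it chooses all scenarios of a stage before receiving any of that stage's sets. Dynamic PCSG and Algorithm 1 are nonadaptive.

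Fix numbers $\iota_t\in[0,\infty]$. A procedure is *valid for the profile* $(\iota_t)$ if

$$\mathbb P\Big(\sum_{t\in\mathcal S}R_t\le2\beta\Big)\ge1-\lambda$$

on every problem that satisfies Condition 1 and has $I_t\le\iota_t$ at all stages in $\mathcal S$ and all histories. This requirement is weaker than (3), and weaker than (4) with independent $\mu_t$.

**Theorem 4.** *Let $\alpha,\beta,\lambda\le1/16$ and let $\mathcal S$ be finite. Suppose that a procedure with deterministic budgets $(N_t)$ is valid for $(\iota_t)$. Then $n_t=2560\,\alpha N_t$ satisfies (5), (6) and*

$$\sum_{t\in\mathcal S}d\,\phi(1/n_t,\iota_t)\le\beta. \tag{8}$$

*If the procedure is nonadaptive, (7) holds as well.*

In this range of parameters, Theorems 3 and 4 describe all budget sequences achievable by nonadaptive procedures, for every profile, up to an absolute factor. We have not optimized that factor.

**Corollary 5.** *Let $\alpha,\beta,\lambda\le1/16$, let $\mathcal S$ be finite, and let $J\in[0,\infty]$. Consider all problems satisfying Condition 1 with $\sum_{t\in\mathcal S}I_t\le J$ along every history. The least constant budget with which a nonadaptive procedure achieves (3) on all of them has order (2). For adaptive procedures it is smaller by a factor of at most $O(1+\log d)$. For $J=\infty$, it has order $(d|\mathcal S|+\ell)/(\alpha\beta)$ in both classes.*

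No analysis of Dynamic PCSG can yield (2).

**Proposition 3.** *Let $\alpha,\beta,\lambda\le1/16$, $2\le|\mathcal S|<\infty$ and $N\le d|\mathcal S|/(1024\alpha\beta)$. There is a problem satisfying Condition 1 on which Dynamic PCSG with $N$ scenarios per stage has $\mathbb P(\sum_tR_t>2\beta)>\lambda$. On the same problem, Algorithm 1 achieves (3) with $O((d+\ell)\log(|\mathcal S|/\beta)/\alpha)$ scenarios per stage.*

## 4 APPLICATION TO BUDGETED THOMPSON SAMPLING

In the advertising model of Meisami et al. (2018), there are $d$ item–bid pairs with independent costs $\xi_j\sim\mathrm{Poisson}(\mu_j)$. The rates have independent Gamma posteriors with shapes $a_j\ge1$ and rate parameters $b_j\ge1$. At each stage, a linear program maximizes a Thompson sample of the revenue. The safety condition asks that $\sum_j\xi_jx_j$ not exceed the remaining budget per remaining round.

For this model, suitable weights have a closed form.

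**Proposition 4.** *In the Poisson–Gamma model, $w_t(\xi)=\sum_jw_{tj}(\xi_j)$ satisfies $w_t\ge s_t$, where*

$$w_{tj}(k)=\frac{(b_jk-a_j)^2}{2a_jb_j(b_j+1)}+\frac{k^2}{2a_j^2}.$$

*The predictive mean of $w_{tj}$ is*

$$\iota_{tj}=\frac1{2b_j}+\frac{a_j+b_j+1}{2a_jb_j^2}\le\frac2{b_j}.$$

Let $p_{tj}$ be the negative binomial predictive mass function of $\xi_j$. To draw a reweighted scenario, select one coordinate $j$ with probability $\iota_{tj}/\iota_t$. Draw it by inversion from the mass function $w_{tj}p_{tj}/\iota_{tj}$, and draw the other coordinates from their predictive distributions.

**Corollary 6.** *In this model, assume Condition 1 and $\lambda\le1/2$. Suppose that the priors are $\mathrm{Gamma}(1,1)$ and that the whole cost vector is observed and used in each posterior update. For every data sequence and every $\mathcal S\subseteq\{1,\dots,T\}$, Algorithm 1 with the weights of Proposition 4 satisfies (3) when*

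$$N_t\ge\frac{64}{\alpha}\Big(d+\log\frac T\lambda+\frac{4d^2(1+\log T)+2\ell}{\beta}\Big).$$

Full observation matters for the logarithmic rate. The experiments of Meisami et al. (2018) increase $b_j$ only by the fraction allocated to pair $j$. Theorem 3 and Proposition 2 still apply under that update, with $\iota_t\le\sum_j2/b_j$, but rarely chosen pairs can keep $\iota_t$ large.

Theorem 2 applies under either update and has the better constants for short horizons. In their setting with $d=6$, $|\mathcal S|=10$, $\alpha=0.1$ and $\beta=\lambda=0.3$, their Proposition 1 requires more than 30,000 scenarios per stage. Theorem 2 requires 2,607.

## 5 CONCLUSION

For convex stage problems with unique solutions, weighting scenarios by surprise replaces the linear dependence on the horizon by a dependence on information gain, plus an additive logarithm. For small $\alpha,\beta,\lambda$, the resulting sample sizes are worst-case optimal among nonadaptive procedures. We leave open whether adaptivity can save the remaining factor $1+\log d$, and how the reweighting affects regret.

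## APPENDIX: PROOFS

Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on everything that precedes the stage-$t$ draws. We use two preliminary facts.

First, Theorem 1 says that $v_t=Q_t(V_t)$ is conditionally dominated by a $\mathrm{Beta}(d,N_t-d+1)$ variable. The $k$th moment of that variable is at most $d(d+1)\cdots(d+k-1)/N_t^k$. Summing the exponential series gives

$$\mathbb E_te^{\theta N_tv_t}\le(1-\theta)^{-d},\qquad0\le\theta<1. \tag{9}$$

Second, let $c\ge1$ and $cu\le1$. Since $\log(e/(cu))\le\log(e/u)\le(1+\log c)\log(e/(cu))$,

$$c\,\phi(u,\iota)\le\phi(cu,\iota)\le c(1+\log c)\,\phi(u,\iota)\le c^2\phi(u,\iota). \tag{10}$$

### A.1 PROOF OF LEMMA 1

Let $E=\{\mu:G_t(V\mid\mu)>\alpha\}$ and $r=F_t(E)$. Computing the joint probability of $E\times V$ in two ways gives

$$\alpha r\le\int_EG_t(V\mid\mu)F_t(d\mu)=\int_VF_t^\xi(E)P_t(d\xi). \tag{11}$$

The right side is at most $\alpha u$, so $r\le u$.

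Put $\theta=\log(1/u)$. Apply the variational inequality $\int g\,dF'\le\mathrm{KL}(F'\|F)+\log\int e^g\,dF$ with $g=\theta\mathbf 1_E$. This yields

$$\theta F_t^\xi(E)\le s_t(\xi)+\log\big(1+(e^\theta-1)r\big)\le s_t(\xi)+r/u .$$

The left side is also at most $\theta$, so we may replace $s_t$ by $\min\{s_t,\theta\}$. Integrating over $V$ and using (11),

$$\theta\alpha r\le\int_V\min\{s_t,\theta\}\,dP_t+\alpha r .$$

Since $\theta>1$, rearranging proves the second bound. ∎

### A.2 PROOF OF THEOREM 2

Here $Q_t=P_t$, and (11) gives $R_t\le v_t/\alpha$. Put $D=d|\mathcal S|$. Iterating (9),

$$\mathbb E\exp\Big(\theta N\sum_tv_t\Big)\le(1-\theta)^{-D}\le\exp\frac{D\theta}{1-\theta}.$$

Therefore

$$\mathbb P\Big(\sum_tR_t>\beta\Big)\le\exp\Big(\frac{D\theta}{1-\theta}-\theta(\sqrt D+\sqrt\ell)^2\Big).$$

At $\theta=\sqrt\ell/(\sqrt D+\sqrt\ell)$, the exponent equals $-\ell$. ∎

### A.3 PROOF OF THEOREM 3

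It suffices to treat finite $\mathcal S$, since an infinite sum exceeds $\beta$ only if some partial sum does. Put $z_t=N_tv_t/4$. By (9),

$$\mathbb E_te^{3z_t}\le4^d. \tag{12}$$

*Step 1: large values of $z_t$ are rare.* Since $n_t\ge d$,

$$\mathbb P_t(z_t>n_t)\le4^de^{-3n_t}\le(4/e^3)^de^{d-n_t}\le\tfrac15e^{d-n_t}.$$

By (5), the probability that $z_t>n_t$ for some $t$ is at most $\lambda/5$.

*Step 2: the risk at one stage.* Suppose $z_t\le n_t$. Put $y=\max\{z_t,d\}$ and $u=y/(8n_t)\le1/8$. Then

$$P_t(V_t)\le2v_t=8z_t/N_t\le\alpha u .$$

If $\iota_t<\infty$, we also have $\int_{V_t}w_t\,dP_t\le2\iota_tv_t\le\iota_t\alpha u$. Moreover, $\log(1/u)\le\log(8n_t/d)$, so $w_t\ge\min\{s_t,\log(1/u)\}$. Finally, $8>e^2$ gives $\log(1/u)-1\ge\log(en_t/y)$. Lemma 1 now yields

$$R_t\le\tfrac18\,\phi\big(\max\{z_t,d\}/n_t,\iota_t\big). \tag{13}$$

If $\iota_t=\infty$, (13) follows from the first bound of the lemma.

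*Step 3: an exponential moment.* Define

$$W_t=\min\{R_t/\beta,1\}\,\mathbf 1\{z_t\le n_t\},\qquad c_t=\phi(d/n_t,\iota_t)/\beta .$$

Each $c_t$ is known before the stage-$t$ draws, and $\sum_tc_t\le1$ by (7). If $z_t\le d$, then (13) gives $W_t\le c_t/8$. If $z_t>d$, we claim that

$$W_t\le\frac{c_t}8\Big(\frac{z_t}d\Big)^2\qquad\text{and}\qquad W_t\le\frac{z_t}{2\ell}. \tag{14}$$

Both bounds are trivial when $z_t>n_t$. Otherwise the first follows from (13) and (10). The second is immediate when $z_t\ge2\ell$. When $z_t<2\ell$, (10) and (6) give

$$\phi(z_t/n_t,\iota_t)\le\beta\max\{z_t/\ell,(z_t/\ell)^2\}\le2\beta z_t/\ell,$$

and (13) completes the claim.

For $z_t>d$ we have $z_t/d\le e^{z_t-d}$. Combining this with (14) and $e^x\le1+xe^x$,

$$e^{2\ell W_t}\le1+\frac{\ell c_t}4e^{3z_t-2d}\qquad\text{on }\{z_t>d\}.$$

Together with the case $z_t\le d$, (12) and $4<e^2$, this gives

$$\mathbb E_te^{2\ell W_t}\le e^{\ell c_t/4}+\frac{\ell c_t}4\le e^{\ell c_t/2}.$$

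*Step 4: summing over stages.* Iterated conditioning gives $\mathbb E\exp\sum_t(2\ell W_t-\ell c_t/2)\le1$. Hence

$$\mathbb P\Big(\sum_tW_t\ge1\Big)\le e^{-3\ell/2}=\lambda^{3/2}.$$

If $\sum_tR_t>\beta$ and $z_t\le n_t$ for all $t$, then $\sum_tW_t\ge1$. The failure probability in (3) is therefore at most $\lambda/5+\lambda^{3/2}\le\lambda$. ∎

### A.4 PROOFS OF PROPOSITIONS 1 AND 2

For $k\ge1$ and $y\ge0$,

$$k\ge\frac{2y}{\log(e+y)}\ \Longrightarrow\ k\log(ek)\ge y\ \Longrightarrow\ k\ge\frac{y}{2\log(e+y)}. \tag{15}$$

The first implication is trivial for $y\le1$. For $y>1$, the bounds $\log(e+y)\le\sqrt{e+y}$ and $2ey\ge e+y$ give $ek\ge\sqrt{e+y}$, which suffices. The second implication is trivial for $k\ge y$. For $k<y$, use $\log(ek)\le2\log(e+y)$.

In Proposition 1, (5) is immediate. With $k=n^*/d$,

$$\sum_t\phi(d/n^*,\iota_t)\le\frac1k\min\Big\{|\mathcal S|,\frac J{\log(ek)}\Big\}.$$

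Either $k\ge|\mathcal S|/\beta$ or $k\ge2H/\beta$. The first case gives (7) directly, and the second gives it by (15) with $y=J/\beta$. The same argument, with $k=n^*/\ell$ and a single stage, gives (6).

In Proposition 2, (5) follows from $\sum_{j\ge1}1/(j(j+1))=1$. The bound $\phi(u,\iota)\le u\min\{1,\iota\}$ gives (6). It also gives

$$\sum_t\phi(d/n_t,\iota_t)\le\beta\sum_t\frac{\min\{1,\iota_t\}}{J_t\log^2J_t}\le\beta\int_e^\infty\frac{dy}{y\log^2y}=\beta .\qquad∎$$

### A.5 PROOF OF THEOREM 4

*The model.* The parameter has one independent coordinate $\mu^{(t)}$ for each stage, and $\xi_t$ depends only on that coordinate. The stage-$t$ scenario space consists of $K_t$ cells with $M$ points each. Put $\pi_t=\min\{1,\iota_t/\log(eK_t)\}$.

- With probability $1-\pi_t$, we have $\mu^{(t)}=0$, and $\xi_t$ is uniform on the whole space.
- For each cell $k$, with probability $\pi_t/K_t=\phi(1/K_t,\iota_t)$, we have $\mu^{(t)}=k$, and $\xi_t$ is uniform on cell $k$.

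The past carries no information on $\mu^{(t)}$, and $P_t$ is uniform. Thus $I_t=\pi_t\log K_t\le\iota_t$.

Call a cell *spoiled* if more than a fraction $\alpha$ of it lies in $V_t$. Each spoiled cell contributes $\phi(1/K_t,\iota_t)$ to $R_t$. If $K_t=1$ and the only cell is spoiled, then $R_t=1$.

*The safety conditions.* We draw these at random, independently across stages and independently of the parameter and the data. A valid procedure is also valid on average over this draw.

Each stage has either one or $d$ *hidden sets*. The set $A_i$ is assigned a uniformly random cell, and contains each point of that cell independently with probability $q$. Given their cells, the sets are independent. Each set also carries an independent fair sign $\sigma_i$. Let

$$X_t(\xi)=\{x:\sigma_ix_i\ge1\text{ for every }i\text{ with }\xi\in A_i\},$$

and let the objective be $-\|x\|^2$. Condition 1 holds.

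Rerun stage $t$ with the same past and internal randomness, but with $A_i$ replaced by the empty set. Say that $A_i$ is *missed* if this rerun queries no point of $A_i$. In that case the rerun and the actual run coincide. Say that $A_i$ is *lost* if it is missed and $\sigma_i(x_t)_i<1$. A lost set is contained in $V_t$.

The rerun does not depend on $\sigma_i$. So, conditionally on the past, the internal randomness and all hidden variables other than $\sigma_i$, a missed set is lost with probability at least $1/2$.

In each use below, either the hidden sets are mutually independent or the procedure is nonadaptive. The queries of the rerun are then independent of $A_i$ and its cell. The expected number of them in that cell is at most $N_t/K_t$. The union bound and Jensen's inequality give

$$\Pr(A_i\text{ is missed}\mid\text{past})\ge\max\big\{1-qN_t/K_t,\ (1-q)^{N_t/K_t}\big\}. \tag{16}$$

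Suppose that $j$ hidden sets share a cell and $jq\ge2\alpha$. They cover an expected fraction $1-(1-q)^j\ge1-e^{-2\alpha}>\alpha$ of it. There are finitely many stages and collections of sets. By the law of large numbers, the following therefore holds at all stages, outside an event of probability $o(1)$ as $M\to\infty$:

$$\text{every cell containing at least }2\alpha/q\text{ lost sets is spoiled.} \tag{17}$$

We let $M\to\infty$ in each step. We also use the reverse Markov inequality: for $c>0$ and $k\ge1$,

$$0\le Y\le c,\quad\mathbb EY\ge c/k\quad\Longrightarrow\quad\Pr\big(Y>c/(2k)\big)\ge1/(2k-1). \tag{18}$$

*Step 1: $d$ sets in one common cell.* Take $q=16\alpha/d\le1$. Suppose that $K_t\ge32\alpha N_t/d$, and that either $K_t=1$ or the procedure is nonadaptive. By (16), each set is lost with probability at least $1/4$. By (18), the event $L_t$ that more than $d/8$ sets are lost has probability at least $1/7$. On $L_t$, (17) shows that the cell is spoiled.

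If $32\alpha N_t\le d$ at some stage, take $K_t=1$. Then $R_t=1$ with probability at least $1/7-o(1)>\lambda$, which contradicts validity. Hence every valid procedure has

$$32\alpha N_t>d\qquad\text{for all }t\in\mathcal S. \tag{19}$$

For a nonadaptive procedure, take $K_t=\lceil32\alpha N_t/d\rceil\le64\alpha N_t/d$. Put

$$c=\sum_t\phi(1/K_t,\iota_t),\qquad Y=\sum_t\phi(1/K_t,\iota_t)\mathbf 1_{L_t}.$$

If $c>0$, (18) gives $Y>c/14$ with probability at least $1/13>\lambda$. Under (17) we have $\sum_tR_t\ge Y$, so validity forces $c\le28\beta$. Since $d/n_t\le1/(40K_t)$, (10) proves (7).

*Step 2: $d$ sets in independent cells.* Take $q=2\alpha$ and $K_t=\lceil128\alpha N_t\rceil$. By (19), $4d\le K_t\le160\alpha N_t$. A given set is missed and alone in its cell with probability at least $1-1/64-1/4\ge1/2$. It is therefore lost and alone with probability at least $1/4$.

Let $D_t$ count the sets that are lost and alone. Under (17), they spoil $D_t$ distinct cells. Put

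$$c=d\sum_t\phi(1/K_t,\iota_t),\qquad Y=\sum_tD_t\,\phi(1/K_t,\iota_t).$$

If $c>0$, (18) gives $Y>c/8$ with probability at least $1/7$. Validity forces $c\le16\beta$. Since $1/n_t\le1/(16K_t)$, (10) proves (8).

*Step 3: one set.* Take $q=2\alpha$. By (16), given the past, the set is lost with probability at least $\frac12e^{-4\alpha N_t/K_t}$.

First let $K_t=1$ at every stage. No set is lost with probability at most $\exp(-\frac12\sum_te^{-4\alpha N_t})$. Under (17), a lost set gives $R_t=1$. Validity therefore implies $\sum_te^{-4\alpha N_t}\le-2\log(1-\lambda)\le4\lambda$, and so

$$\sum_te^{-8\alpha N_t}\le16\lambda^2\le\lambda .$$

Together with (19), this proves (5). It also shows that $8\alpha N_t\ge\ell$.

Now fix $t$ and take $K_t=\lceil8\alpha N_t/\ell\rceil\le16\alpha N_t/\ell$. The set is lost with probability at least $\sqrt\lambda/2>\lambda$. Validity forces $\phi(1/K_t,\iota_t)\le2\beta$. Since $\ell/n_t\le1/(160K_t)$, (10) proves (6). ∎

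### A.6 PROOFS OF COROLLARY 5 AND PROPOSITION 3

The upper bound in Corollary 5 follows from Theorem 3 and Proposition 1 with $w_t=s_t$.

For the lower bound, take a nonadaptive procedure with budget $N$, and apply Theorem 4 with $n=2560\alpha N$.

- Condition (5) gives $n\ge d+\log(|\mathcal S|/\lambda)$.
- For the profile $\iota_t=J/|\mathcal S|$, (7) and (15) give $n\ge d\min\{|\mathcal S|,H\}/(2\beta)$.
- For a profile equal to $J$ at one stage and zero elsewhere, (6) and (15) give $n\ge\ell\min\{1,H\}/(2\beta)$.

Hence $n^*\le9n$.

For an adaptive procedure, (8) and (10) give $\sum_t\phi(d/n,\iota_t)\le(1+\log d)\beta$. By (10) again, (7) holds with $(1+\log d)n$ in place of $n$, and the same argument applies. If $J=\infty$, then (7) and (8) coincide for the profile $\iota_t=\infty$, and $n^*$ has order $(d|\mathcal S|+\ell)/\beta$. ∎

For Proposition 3, let the coordinates $\mu^{(t)}$ be independent Bernoulli variables with mean $\pi=32\beta/|\mathcal S|\le1$. If $\mu^{(t)}=0$, then $\xi_t$ is a dummy point with $X_t(\xi_t)=\mathbb R^d$. If $\mu^{(t)}=1$, then $\xi_t$ is uniform on a single cell, which contains $d$ hidden sets with $q=16\alpha/d$.

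Dynamic PCSG misses each set with probability at least $1-N\pi q\ge1/2$. As in Step 1 above, $\Pr(L_t)\ge1/7$, and under (17) we have $R_t\ge\pi\mathbf 1_{L_t}$. By (18),

$$\sum_tR_t>32\beta/14>2\beta$$

with probability at least $1/13-o(1)>\lambda$. For large $M$, some fixed realization of the hidden sets and signs therefore has failure probability above $\lambda$.

In this model $I_t$ is the binary entropy of $\pi$, which is at most $\pi\log(e/\pi)$. Thus $\sum_tI_t\le32\beta\log(|\mathcal S|/\beta)$. Proposition 1 and $H\le J$ give the stated sample size for Algorithm 1. ∎

### A.7 PROOFS OF PROPOSITION 4 AND COROLLARY 6

Surprise is additive over independent coordinates, so consider one coordinate with parameters $a,b\ge1$. Observing $k$ changes the posterior to $\mathrm{Gamma}(a+k,b+1)$. With $\Psi$ the digamma function, the divergence between the two Gamma distributions is

$$s(k)=k\Psi(a+k)-\log\frac{\Gamma(a+k)}{\Gamma(a)}+a\log\frac{b+1}b-\frac{a+k}{b+1}.$$

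Put $\rho=b(a+k)/(a(b+1))$. Integration by parts rewrites this as

$$s(k)=a(\rho-1-\log\rho)+\int_a^{a+k}(y-a)\Big(\Psi'(y)-\frac1y\Big)dy .$$

Since $\Psi'(y)=\sum_{i\ge0}(y+i)^{-2}\le y^{-1}+y^{-2}$, the integral is at most $k^2/(2a^2)$. For the first term, we have

$$\rho-1-\log\rho\le\frac{(\rho-1)^2}{2\min\{1,\rho\}},\qquad\rho\ge\frac b{b+1},\qquad\rho-1=\frac{bk-a}{a(b+1)}.$$

It is therefore at most $(bk-a)^2/(2ab(b+1))$. This proves $w_t\ge s_t$.

The predictive distribution has mean $a/b$ and variance $a(b+1)/b^2$, which gives the formula for $\iota_{tj}$. The bound $\iota_{tj}\le2/b$ follows from $a+b+1\le3ab$.

Under the hypotheses of Corollary 6, $b_j=t$ at stage $t$, whatever the data. Hence $\sum_{t\le T}\iota_t\le2d(1+\log T)$. Apply Theorem 3 and Proposition 1 with this value of $J$, using $H\le J$. ∎
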